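\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hmax}{h_{\tt max}}

\begin{document}
\title{\textbf{A Sharp Threshold for the Stalling of the Inexact Restoration Direct Multisearch Filter Method under Sufficient Decrease}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DMS-FILTER-IR algorithm of Silva and Cust\'odio appends the constraint violation $\|C(x)_+\|^r$ to the objectives of Direct Multisearch. Its convergence to Pareto critical points of the constrained problem was proved only on integer lattices. We ask whether the result extends to its other globalization strategy, sufficient decrease with a forcing function $\eta t^q$. The method is run with its own selection rule, complete polling, no search step, no step size expansion, and a violation threshold that is not too small. If $q\le r$, which includes the usual pair $q=r=2$, we give a problem with two strictly convex objectives and one suitably scaled linear constraint on which it stays away from the Pareto front. This happens for an unbounded open set of starting points and for \emph{every} choice of poll sets with a prescribed spanning constant. The example follows from a lower bound for a class of problems whose objectives push against the constraint: from a boundary point, the whole infinite run gains only a constant multiple of the initial step size. The threshold is exact. If $q>r$, suitable poll sets make every refined point Pareto critical, for smooth problems with compact level sets, the Mangasarian--Fromovitz condition, and feasible iterates. Even then, density of the directions alone is not enough.
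\end{abstract}

\section{Introduction}

Direct Multisearch (DMS)~\cite{dms} approximates the Pareto front of a multiobjective problem without derivatives, by polling around the members of a list of nondominated points. Like other directional direct search methods, it can be globalized in two ways. Either the trial points lie on integer lattices, or they must improve on the list by a margin $\rho(\alpha)$ that vanishes faster than the step size $\alpha$~\cite{klt}. When infeasible points are discarded, the two strategies lead to the same stationarity results~\cite{dms}. The second also gives worst-case complexity bounds~\cite{wcc}.

Filters~\cite{fl} keep infeasible points and regard their violation as one more objective. They entered direct search in~\cite{adfilter,dpc} and evolved into the progressive barrier~\cite{pb}, which now has multiobjective~\cite{bigeon} and mesh-free~\cite{ads} versions. Silva and Cust\'odio~\cite{sc} combined DMS with a filter and an inexact restoration step. Their algorithm, DMS-FILTER-IR, keeps feasible and infeasible points in one list, compares them all by the same test, and selects iterates by a rule that gives priority to feasibility.

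Both globalization strategies are offered in~\cite{sc}. For both, refined points with dense refining directions are Pareto-Clarke critical for the problem with the extra objective~\cite[Theorem~3.20]{sc}. At a feasible point this holds automatically, since the violation is minimal there. Criticality for the original problem is the subject of~\cite[Corollaries~3.22 and~3.23]{sc}. The first of these assumes integer lattices. The second is printed without that assumption, but is deduced from the first. It is natural to ask whether lattices are needed and, if so, whether a better choice of directions can replace them.

Several negative results are known for direct search. Audet~\cite{audet} showed that the theory of pattern search is tight. Audet and Dennis~\cite{adfilter} gave an example in which their filter method, limited to finitely many directions, converges to a non-KKT point. The counterexample of~\cite{abb} concerns a discontinuous function. Huang and Zhang~\cite{hz} proved that probabilistic direct search can fail when its directions are too often ascent directions. They bound the displacement by a convergent series of step sizes, and our argument also ends with such a series. In derivative-based optimization it is well understood that filter entries may obstruct progress near feasible points, which motivates the margins and switching conditions of~\cite{flt}. To our knowledge, no earlier result shows a direct search filter failing on a smooth convex problem whatever directions it polls.

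In this work we prove such a result and identify the range of parameters in which it holds. Write $h=\|C_+\|^r$ for the violation and $\rho(t)=\eta t^q$ for the forcing function.
\begin{itemize}
\item Theorem~\ref{main} bounds the total decrease of each objective. It applies to one constraint, to objectives whose descent directions are close to its outward normal, and to a violation that is small on the scale of $\rho$. It assumes complete polling with uniformly spanning sets, no search step, no step size expansion, and a violation threshold that is not too small. The directions may be random, adaptive, or chosen with full knowledge of the problem, and the starting point may be infeasible.
\item In that setting, the method fails for $q\le r$ on a convex problem with a suitably scaled linear constraint. If the constraint gradient may vanish on the boundary, it fails from feasible starting points for every forcing function (Corollary~\ref{convex}). Hence~\cite[Corollary~3.23]{sc} does need integer lattices.
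\item For $q>r$, on smooth regular problems with feasible iterates, suitable directions restore convergence (Theorem~\ref{positive}), although dense directions need not (Proposition~\ref{dense}).
\end{itemize}
These results concern sufficient decrease only. They do not affect the lattice results of~\cite{sc} and make no claim about the experiments reported there.

Section~\ref{sec:alg} recalls the algorithm. The lower bound is proved in Section~\ref{sec:lower} and its sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:concl} has some concluding remarks.

\section{The algorithm and its list of points}\label{sec:alg}

We consider problems without unrelaxable constraints,
\begin{equation}\label{MOO}
\min_{x\in\R^n}\ F(x)=(f_1(x),\ldots,f_m(x))^\top\quad\text{s.t.}\quad C(x)\le0,
\end{equation}
where $C=(c_1,\ldots,c_p)^\top$, and denote the feasible set by $\Upsilon$. The violation $h\ge0$ vanishes exactly on $\Upsilon$, and $\bar F=(F,h)$. Vector inequalities are componentwise, a scalar added to a vector is added to each component, and $\|\cdot\|$ is the Euclidean norm. For continuously differentiable $F$, a point $x\in\Upsilon$ is \emph{Pareto critical} if no $d$ in the Clarke tangent cone to $\Upsilon$ at $x$ has $\nabla f_j(x)^\top d<0$ for all $j$.

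A forcing function $\rho:(0,\infty)\to(0,\infty)$ is continuous and nondecreasing, with $\rho(t)/t\to0$ as $t\downarrow0$. The restoration factor $\xi:(0,\infty)\to(0,1)$ is continuous, with $\xi(t)\to0$ as $t\downarrow0$. Fix also $0<\beta_1\le\beta_2<1\le\gamma$ and $\hmax\ge h(x_0)$. Throughout the paper the optional search step is omitted. Starting from $L_0=\{(x_0;\alpha_0)\}$, iteration $k$ of~\cite[Algorithm~1]{sc} then reads as follows.
\begin{enumerate}
\item \textbf{Selection.} Choose $(x_k;\alpha_k)\in L_k$.
\item \textbf{Restoration.} If $h(x_k)>0$, submit to the list a point $y^*$ nearest to $x_k$ in $\{y\mid h(y)\le\xi(\alpha_k)h(x_k)\}$. If it is accepted, skip the poll.
\item \textbf{Poll.} Choose a finite positive spanning set $D_k$ and submit all the points $x_k+\alpha_kd$, $d\in D_k$.
\item \textbf{Update.} If some point was accepted, the iteration is successful, and the new points and $x_k$ receive a step size in $[\alpha_k,\gamma\alpha_k]$. Otherwise $x_k$ receives a step size in $[\beta_1\alpha_k,\beta_2\alpha_k]$.
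\end{enumerate}
A submitted point $y$ is rejected if $h(y)>\hmax$ or if some $w$ in the list satisfies
\begin{equation}\label{test}
\bar F(w)-\rho(\alpha_k)\le\bar F(y)
\end{equation}
(see~\cite[Definition~3.7]{sc}). Otherwise it is accepted. A point leaves the list only when another one dominates it for $\bar F$ in the ordinary sense, as the hypervolume argument of~\cite[Theorem~3.9]{sc} requires. The poll points may be tested all against $L_k$, or one at a time, in any order, against the updated list.

We regard $x_0$ as accepted before iteration $0$. Every accepted point is weakly dominated by a member of each later list. This gives the only properties of the list that we use.
\begin{itemize}
\item[(P1)] If $y$ is accepted at iteration $k$, then~\eqref{test} fails for every $w$ accepted before iteration $k$.
\item[(P2)] If $y$ is submitted at iteration $k$ and $h(y)\le\hmax$, then~\eqref{test} holds for some $w$ accepted at or before iteration $k$, possibly $w=y$.
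\item[(P3)] No member of $L_k$ is dominated by a point accepted before iteration $k$.
\end{itemize}
The \emph{parent} of a point accepted at iteration $k$ is $x_k$, and we say that the point was accepted \emph{with step} $\alpha_k$.

We normalize the directions so that $\|d\|\le1$. A set $D$ is \emph{$\kappa$-spanning}, with $0<\kappa<1$, if for every unit vector $v$ some $d\in D$ has $v^\top d\ge\kappa$. For example, $[I\ {-I}]$ and its rotations are $n^{-1/2}$-spanning.

The rule of~\cite[Section~4]{sc} selects a point of least violation as long as the list has no feasible point. Afterwards it selects a feasible point, unless the last feasible iterate generated only infeasible points. In that case it moves to an infeasible point in a ball around that iterate, of radius proportional to the step size, until a feasible point is generated again. The next assumption covers this rule, however the point is chosen inside the ball or among the feasible points. The implementation in~\cite{sc} has $\gamma=1$ and $\beta_1=\beta_2=1/2$.

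\begin{assumption}\label{A:alg}
We have $\gamma=1$ and $\beta_1=\beta_2=\beta$, and every $D_k$ is $\kappa$-spanning. There is $R\ge0$ such that the following holds for each $k$.
\begin{itemize}
\item If $L_k$ has no feasible point, then $x_k$ has least violation in $L_k$. We set $i(k)=k$.
\item Otherwise there is $i(k)\le k$ such that $x_{i(k)}$ is feasible and $\|x_k-x_{i(k)}\|\le R\max\{\alpha_k,\alpha_{i(k)}\}$.
\end{itemize}
\end{assumption}

If $x_0$ is feasible and the constraint is a half-space, every poll around a feasible point contains a feasible point. The rule of~\cite{sc} then selects only feasible iterates.

A \emph{refining subsequence} consists of unsuccessful iterations with $\alpha_k\to0$. Its limit, if it exists, is a \emph{refined point}. The limits of normalized directions $d_k\in D_k$ along it, with $x_k+\alpha_kd_k$ feasible, are its \emph{refining directions}. As in~\cite{sc}, let
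\[
\mathcal S=\bigcup_{j=1}^m\{x\mid h(x)\le\hmax,\ f_j(x)\le f_j(x_0)\}.
\]
We will use the following form of~\cite[Theorem~3.9]{sc}.

\begin{lemma}\label{finite}
Let $x_0$ be feasible, $\bar F$ continuous and $\mathcal S$ compact. All accepted points lie in $\mathcal S$. For each $t>0$, only finitely many are accepted with step at least $t$. Moreover, a convergent refining subsequence exists.
\end{lemma}
\begin{proof}
The first claim is (P1) with $w=x_0$. By (P1), two points accepted at different iterations with steps at least $t$ have images more than $\rho(t)$ apart in the bounded set $\bar F(\mathcal S)$. This gives the second claim. If $\inf_k\alpha_k>0$, the list would therefore stop changing, and every later iteration would reduce one of its finitely many step sizes, a contradiction. Finally, any step $\alpha_k<\alpha_0$ is preceded by an unsuccessful iteration with step at most $\alpha_k/\beta_1$. Compactness concludes the proof.
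\end{proof}

\section{Non-convergence analysis}\label{sec:lower}

Near the boundary, a poll produces a slightly infeasible point with good objective values. If its violation is below $\rho(\alpha)$, test~\eqref{test} lets it reject feasible points as though it were feasible itself. The selection rule still prefers points of smaller violation, so the algorithm does not advance from it.

\subsection{A first example}

Let $n\ge2$, $a_1=0$, $a_2=e_2$, $\lambda>0$ and $0<\varepsilon\le1/4$. Our examples use the analytic, strictly convex objectives
\begin{equation}\label{ex}
f_j(x)=\lambda\Big(-e_1^\top x+\varepsilon\sqrt{1+\|x-a_j\|^2}\Big),\quad j=1,2,\qquad\Upsilon=\{x\mid e_1^\top x\le0\}.
\end{equation}
Projecting a feasible point outside the segment $[a_1,a_2]$ onto that segment strictly decreases both objectives. By convexity, all Pareto critical points lie on the segment, where $f_j\le\lambda\varepsilon\sqrt2$. The set $\mathcal S$ is compact whenever $h\le\hmax$ bounds $e_1^\top x$ from above, as it will in every example.

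We start with coordinate polling, where the proof is short and step size expansions can be allowed.

\begin{proposition}\label{coord}
Consider~\eqref{ex} with $\lambda=1$, $h(x)=(e_1^\top x)_+^2$, $\rho(t)=t^2$, $\hmax\ge1$, $D_k=[I\ {-I}]$ and $\alpha_0=1$. Suppose that the iterates are feasible, that failures halve the step size, and that successes keep it or double it. If $e_1^\top x_0=0$, then every feasible accepted point is within distance $2$ of $x_0$.
\end{proposition}
\begin{proof}
The point $x_k-\alpha_ke_1$ has larger objective values than $x_k$ and is rejected. Thus feasible accepted points lie on the hyperplane $e_1^\top x=0$, and every positive violation is an integer power of $4$.

Suppose that $x$ is polled with step $t$, where $t^2\le\hmax$, and let $z=x+te_1$. By (P2), some accepted $w$ has $\bar F(w)-t^2\le\bar F(z)$. Then $h(w)\le2t^2$, and hence $h(w)\le t^2$. A point $y$ of the hyperplane with $\|y-x\|\le3t$ satisfies
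\[
F(z)\le F(x)-(1-\varepsilon)t\le F(x)-3\varepsilon t\le F(y).
\]
By (P1), \emph{no such $y$ is accepted later with a step $t'\ge t$.}

Let $\tau(y)$ be the step with which a feasible point $y$ was accepted, and set $\tau(x_0)=2$. We claim that $\tau$ strictly decreases from parent to child. Otherwise, let $y$ be the first exception, with parent $x$ and step $t'\ge\tau(x)$. Every earlier successful poll had a step $t$ with $t^2\le\hmax$, because it accepted either a feasible point, with $t\le1$, or a point of violation $t^2$.

If $x\ne x_0$ and $t'\le2\tau(x)$, the statement in italics, applied to the parent of $x$ with $t=\tau(x)$, excludes $y$. In the remaining cases $t'$ exceeds the step size with which $x$ entered the list. Then $x$ was polled successfully with step $t'/2$, which again excludes $y$. The claim follows, and $\|y-x_0\|\le1+\frac12+\frac14+\cdots=2$.
\end{proof}

The coordinate directions are not at fault here. At each feasible point outside $[a_1,a_2]$, one of them is a feasible descent direction for both objectives, and remains so nearby. With ordinary dominance in place of~\eqref{test}, every refined point would lie on the segment.

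\subsection{A lower bound for arbitrary poll sets}

With general directions, the infeasible poll point may itself be rejected by a point that is too infeasible to reject feasible ones. Long sequences of successful steps are then possible. Restoration steps and infeasible iterates must also be accounted for. We treat all of this for the following class of problems, in which any $m\ge1$ is allowed and no differentiability is required.

\begin{assumption}\label{A:prob}
There are a unit vector $\nu$, numbers $\lambda_j>0$, and $\varepsilon$-Lipschitz functions $\varphi_0,\ldots,\varphi_m$ on $\R^n$, with $\varepsilon\le\kappa/6$, such that
\[
c(x)=\nu^\top x+\varphi_0(x),\qquad f_j(x)=\lambda_j\big(\varphi_j(x)-c(x)\big),\qquad h(x)=\omega(c(x)).
\]
Here $\omega$ is continuous, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$.
\end{assumption}

Thus $\Upsilon=\{c\le0\}$, and each Lagrangian $f_j+\lambda_jc$ varies slowly. Corollary~\ref{local} will show that this is the usual picture near a solution with one active constraint.

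Put $M=0$ if $x_0$ is feasible, and $M=1/(1-\max_{0<t\le\alpha_0}\xi(t))$ otherwise. The last assumption says that a step near the boundary changes $h$ by a fraction of the margin.

\begin{assumption}\label{A:flat}
We have $\hmax\ge(M+\frac14)\rho(\alpha_0)$. For all $t\in(0,\alpha_0]$, we have $\rho(t)\le t\min_j\lambda_j$ and
\begin{equation}\label{flat}
\omega(a)\le M\rho(t),\quad|b-a|\le2(R+1)t\quad\Longrightarrow\quad|\omega(b)-\omega(a)|\le\rho(t)/4.
\end{equation}
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions~\ref{A:alg}, \ref{A:prob} and~\ref{A:flat} hold. Every point $y$ that is ever accepted, feasible or not, satisfies
\[
f_j(y)\ge f_j(x_0)-\lambda_j\big(2\max\{0,-c(x_0)\}+\Gamma\alpha_0\big),\qquad j=1,\ldots,m,
\]
where $\Gamma=(6R+13)(1+2M)/(1-\beta)^2$.
\end{theorem}

The first term allows for the decrease obtained on the way to the boundary. Beyond it, the infinite run gains no more than a bounded number of steps of size $\alpha_0$ would.

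For the proof, fix $j$ and define
\[
\Phi=\varphi_j-|c|,\qquad\Psi=\varphi_j+c=\Phi+2c_+.
\]
The functions $c$ and $\Phi$ are $2$-Lipschitz. Also $\Phi\le f_j/\lambda_j$, with equality where $c\ge0$.

Call $s_k=\max\{\alpha_k,\alpha_{i(k)}\}$ the \emph{scale} of iteration $k$. Scales belong to $\{\alpha_0,\beta\alpha_0,\beta^2\alpha_0,\ldots\}$. Since $\gamma=1$, the steps with which points are accepted never increase from parent to child. Let $H_k$ be the least violation among the points accepted before iteration $k$. This sequence is nonincreasing, and $h(x_{i(k)})=H_k$.

\begin{lemma}\label{rest}
A restoration point $y^*$ computed from $x_k$ satisfies
\[
0<h(y^*)<h(x_k),\qquad F(y^*)\ge F(x_k),\qquad\Phi(y^*)\ge\Phi(x_k).
\]
\end{lemma}
\begin{proof}
Define $a\in(0,c(x_k))$ by $\omega(a)=\xi(\alpha_k)h(x_k)$, and put $\Delta=c(x_k)-a$. The point $y^*$ is a nearest point to $x_k$ in $\{c\le a\}$, so $c(y^*)=a$. That set contains $x_k-\Delta\nu/(1-\varepsilon)$, so $\|y^*-x_k\|\le\Delta/(1-\varepsilon)$. Hence each $f_{j'}/\lambda_{j'}$ increases by at least $\Delta-\varepsilon\Delta/(1-\varepsilon)\ge0$. Both points are infeasible, which gives the claim about $\Phi$.
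\end{proof}

The \emph{origin} $o(w)$ of an accepted point $w$ is its nearest ancestor, possibly $w$ itself, that is $x_0$ or a poll point. By Lemma~\ref{rest},
\begin{equation}\label{origin}
F(o(w))\le F(w),\qquad\Phi(o(w))\le\Phi(w),\qquad h(o(w))\ge h(w).
\end{equation}

\begin{lemma}\label{viol}
If the poll is performed at iteration $k$, then $H_k\le M\rho(\alpha_k)$. Every poll point $z$ of that iteration satisfies
\[
\|z-x_{i(k)}\|\le(R+1)s_k,\qquad|h(z)-H_k|\le\rho(s_k)/4,\qquad h(z)\le\hmax.
\]
\end{lemma}
\begin{proof}
If $H_k>0$, then $x_0$ is infeasible, $h(x_k)=H_k$, and the restoration point was rejected. Test~\eqref{test} gives $H_k-\rho(\alpha_k)\le\xi(\alpha_k)H_k$, which proves the first claim. The distance bound follows from Assumption~\ref{A:alg}. The other two bounds follow from Assumption~\ref{A:flat} with $t=s_k$, $a=c(x_{i(k)})$ and $b=c(z)$.
\end{proof}

The next lemma is the main step. However many iterations take place at one scale $t$, a point can be traced back, at a cost $O(t)$, to a larger scale or to a time when the least violation was appreciably larger.

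\begin{lemma}\label{pred}
Let $y$ be accepted in the poll of iteration $k$, and let $t=s_k$. There is an accepted point $y'$ with $\Phi(y)\ge\Phi(y')-(6R+13)t$ for which one of the following holds:
\begin{itemize}
\item[(i)] $y'=x_0$;
\item[(ii)] $y'$ was accepted in the poll of an iteration $k'<k$ with $s_{k'}>t$;
\item[(iii)] $y'$ was accepted in the poll of an iteration $k'<k$ with $H_k+\rho(t)/2\le H_{k'}\le M\rho(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
Call a point a \emph{predecessor} if it satisfies (i), (ii) or (iii). We first note that
\begin{equation}\label{crit}
w\text{ accepted before iteration }k,\ \ h(o(w))>H_k+\tfrac34\rho(t)\ \Longrightarrow\ o(w)\text{ is a predecessor.}
\end{equation}
Indeed, if $o(w)$ satisfies neither (i) nor (ii), it is a poll point of an iteration $k'<k$ with $s_{k'}\le t$. Lemma~\ref{viol} gives $h(o(w))-\rho(t)/4\le H_{k'}\le M\rho(t)$, so (iii) holds.

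\emph{Case 1: $\alpha_k=t$.} Let $y_0,\ldots,y_N=y$ be the longest sequence in which each $y_l$, $l\ge1$, has parent $y_{l-1}$ and was accepted in the poll of an iteration $k_l$ with $\alpha_{k_l}=s_{k_l}=t$. Then $N\ge1$ and $k_1<\cdots<k_N=k$.

We claim that $o(y_0)$ is a predecessor. If it satisfies neither (i) nor (ii), it is a poll point accepted with step at least $t$ and scale at most $t$, so both equal $t$. By maximality, $o(y_0)\ne y_0$. Let $u$ be the child of $o(y_0)$ on the path to $y_0$. It is a restoration point accepted with step at least $t$, and $F(u)\ge F(o(y_0))$. By (P1),
\[
h(o(y_0))>h(u)+\rho(t)\ge H_k+\rho(t),
\]
and~\eqref{crit} proves the claim.

Now let $2\le l\le N$. The poll of iteration $k_{l-1}$, centered at $y_{l-2}$, contains a point $z=y_{l-2}+td$ with $\nu^\top d\ge\kappa$. It satisfies
\[
c(z)\ge c(y_{l-2})+(\kappa-\varepsilon)t,\qquad\|y_l-z\|\le3t.
\]
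By Lemma~\ref{viol} and (P2), some $w$ accepted at or before iteration $k_{l-1}$ has $\bar F(w)-\rho(t)\le\bar F(z)$. Since $y_l$ was accepted later with the same step, (P1) leaves two alternatives.

(a) \emph{For some $j'$, $f_{j'}(y_l)<f_{j'}(w)-\rho(t)\le f_{j'}(z)$.} Then
\[
c(y_l)>c(z)+\varphi_{j'}(y_l)-\varphi_{j'}(z)\ge c(y_{l-2})+(\kappa-4\varepsilon)t.
\]
As $\|y_l-y_{l-2}\|\le2t$, it follows that $\Psi(y_l)-\Psi(y_{l-2})\ge(\kappa-6\varepsilon)t\ge0$.

(b) \emph{$h(y_l)<h(w)-\rho(t)\le h(z)$.} By~\eqref{origin} and Lemma~\ref{viol},
\[
h(o(w))>h(y_l)+\rho(t)\ge H_{k_l}+\tfrac34\rho(t)\ge H_k+\tfrac34\rho(t),
\]
so $o(w)$ is a predecessor by~\eqref{crit}. Moreover, $z$ is infeasible, and therefore
\[
\Phi(z)=f_j(z)/\lambda_j\ge\big(f_j(w)-\rho(t)\big)/\lambda_j\ge\Phi(o(w))-t.
\]
Hence $\Phi(y_l)\ge\Phi(o(w))-7t$.

Run through $l=N,N-2,N-4,\ldots$ and stop as soon as $l\le1$ or (b) holds. At the stopping index, there is a predecessor $y'$ with
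\[
\Phi(y_l)\ge\Phi(y')-7t.
\]
For $l\le1$ this holds with $y'=o(y_0)$, since $\|y_l-y_0\|\le t$. Alternative (a) held at all the larger indices visited, so $\Psi(y)\ge\Psi(y_l)$.

If $l<N$, then $h(y_l)\ge H_k=h(x_{i(k)})$, and Lemma~\ref{viol} gives
\[
c(y)_+\le c(x_{i(k)})_++2(R+1)t\le c(y_l)_++2(R+1)t.
\]
The inequality between the outer terms is trivial if $l=N$. Consequently,
\[
\Phi(y)=\Psi(y)-2c(y)_+\ge\Phi(y_l)-4(R+1)t\ge\Phi(y')-(4R+11)t.
\]

\emph{Case 2: $\alpha_k<t$.} Then $i(k)<k$, the point $x=x_{i(k)}$ is feasible, and $\alpha_{i(k)}=t$. Lemma~\ref{viol} gives $\Phi(y)\ge\Phi(x)-2(R+1)t$. Restoration points are infeasible, so $x$ is either $x_0$ or a poll point accepted at an iteration $k''<k$ with $\alpha_{k''}\ge t$. If $x$ satisfies (i) or (ii), take $y'=x$. Otherwise $\alpha_{k''}=s_{k''}=t$, and Case 1 applies to $x$. The point it provides is also a predecessor for iteration $k$, because $H_{k''}\ge H_k$. The total loss is at most $(6R+13)t$.
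\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Start at $o(y)$ and apply Lemma~\ref{pred} repeatedly. The iteration indices decrease, so we reach $x_0$ after finitely many links, with scales $t_1,\ldots,t_P$. If $o(y)=x_0$, then $P=0$. By~\eqref{origin},
\[
f_j(y)/\lambda_j\ge\Phi(o(y))\ge\Phi(x_0)-(6R+13)(t_1+\cdots+t_P).
\]
Assign to each link a type (i), (ii) or (iii) that it satisfies, and cut the sequence after each link of type (i) or (iii). Within a block, each scale is at most $\beta$ times the next. The sum over a block is thus at most its last scale divided by $1-\beta$.

One block ends with type (i). As we go back in time, $H_k$ does not decrease, and a link of type (iii) and scale $t$ raises it by at least $\rho(t)/2$ within $[0,M\rho(t)]$. So at most $2M$ blocks end with a link of type (iii) and a given scale. Therefore
\[
t_1+\cdots+t_P\le\frac1{1-\beta}\Big(\alpha_0+2M\sum_{l\ge0}\beta^l\alpha_0\Big)\le\frac{(1+2M)\alpha_0}{(1-\beta)^2}.
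\]
It remains to note that $\Phi(x_0)=f_j(x_0)/\lambda_j-2\max\{0,-c(x_0)\}$.
\end{proof}

\subsection{Consequences}

In the first consequence, the problem depends on the parameters of the method, but not on the starting point or on the directions.

\begin{corollary}\label{convex}
Fix $\kappa$, $R$, $\beta$, $\alpha_0$, $\xi$, a forcing function $\rho$, and $r>0$. Take the objectives~\eqref{ex} with $\varepsilon=\kappa/6$ and $\lambda=\max_{0<t\le\alpha_0}\rho(t)/t$, and let $h=C_+^r$. Consider either of the following cases.
\begin{itemize}
\item[(a)] $\rho(t)\ge\eta_0t^r$ on $(0,\alpha_0]$ for some $\eta_0>0$, as happens for $\rho(t)=\eta t^q$ with $q\le r$. The constraint is $C(x)=\sigma e_1^\top x$ with $\sigma>0$ small enough, and $x_0$ is arbitrary.
\item[(b)] $\rho$ is arbitrary. The constraint is $C(x)=\chi(e_1^\top x)$ for a suitable strictly increasing $C^1$ function with $\chi(0)=\chi'(0)=0$, and $x_0$ is feasible.
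\end{itemize}
In every run that satisfies Assumption~\ref{A:alg} and $\hmax\ge(M+\frac14)\rho(\alpha_0)$, each accepted point $y$ and each Pareto critical point $x^*$ satisfy
\begin{equation}\label{gap}
f_j(y)-f_j(x^*)\ge\lambda\big(\varepsilon\|x_0\|-|e_1^\top x_0|-\Gamma\alpha_0-1\big),\qquad j=1,2.
\end{equation}
\end{corollary}
\begin{proof}
Assumption~\ref{A:prob} holds with $c(x)=e_1^\top x$. We check~\eqref{flat}.

In case (a), $\omega(s)=(\sigma s_+)^r$. Put $A=\sigma a_+/\rho(t)^{1/r}$ and $B=\sigma b_+/\rho(t)^{1/r}$. The premises of~\eqref{flat} give $A\le M^{1/r}$ and $|A-B|\le2(R+1)\sigma\eta_0^{-1/r}$. The map $u\mapsto u^r$ is uniformly continuous on bounded intervals. So $|A^r-B^r|\le1/4$ for small $\sigma$, for both possible values of $M$.

In case (b), let $T=2(R+1)\alpha_0$, and let $g(u)=\big(\rho(u/(2R+2))/4\big)^{1/r}$ for $u>0$, with $g(0)=0$. Define
\[
\chi(s)=\frac{\operatorname{sign}(s)}{T}\int_0^{|s|}g(u)\,du.
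\]
Then $\chi\le g$ on $[0,T]$. Hence $\omega=\chi_+^r$ satisfies $\omega(2(R+1)t)\le\rho(t)/4$ for $t\le\alpha_0$, which is~\eqref{flat} for $M=0$.

Theorem~\ref{main} now gives $f_j(y)/\lambda\ge\varepsilon\|x_0-a_j\|-|e_1^\top x_0|-\Gamma\alpha_0$. To conclude, use $\|a_j\|\le1$ and $f_j(x^*)\le\lambda\varepsilon\sqrt2$.
\end{proof}

The right-hand side of~\eqref{gap} is positive on an unbounded open set of starting points, which fills a positive fraction of every large ball around the origin. From these points, no limit of accepted points is Pareto critical.

Take such a feasible $x_0$, let $r\ge1$, and use poll sets that become dense in the sphere as $\alpha_k\to0$. By Lemma~\ref{finite}, there is a convergent feasible refining subsequence. Its refining directions are dense among the unit tangent vectors, $\bar F$ is locally Lipschitz, and the hypertangent cone to the half-space is nonempty. These are the printed hypotheses of~\cite[Corollary~3.23]{sc}, and its conclusion fails. By case (b), \emph{no forcing function can replace the integer lattices in that result.}

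When $\rho(t)/t^r\to\infty$, no scaling of the constraint is needed. For a single objective, the phenomenon then occurs around any solution of the following standard kind.

\begin{corollary}\label{local}
Let $m=p=1$, let $f$ and $C$ be continuously differentiable, and let the sublevel sets of $f$ in $\Upsilon$ be compact. Suppose that the minimizer $x^*$ of $f$ in $\Upsilon$ is unique, with $C(x^*)=0$ and $\nabla f(x^*)=-\mu\nabla C(x^*)\ne0$ for some $\mu>0$. Let $h=C_+^r$, let $\rho(t)/t^r\to\infty$ as $t\downarrow0$, and fix $\kappa$, $R$, $\beta$ and $\hmax>0$.

There are a neighborhood $U$ of $x^*$ and $\bar\alpha>0$ with the following property. In every run satisfying Assumption~\ref{A:alg}, with $x_0\in U$, $C(x_0)=0$ and $\alpha_0\le\bar\alpha$, all accepted points satisfy
\[
f(y)\ge f(x_0)-\|\nabla f(x^*)\|\,\Gamma\alpha_0.
\]
In particular, if $x_0\ne x^*$ and $\alpha_0$ is small enough, they stay away from $x^*$.
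\end{corollary}
\begin{proof}
Put $\lambda_1=\|\nabla f(x^*)\|$, $\sigma=\|\nabla C(x^*)\|$, $c=C/\sigma$ and $\nu=\nabla c(x^*)$. The functions $\varphi_0(x)=c(x)-\nu^\top x$ and $\varphi_1=f/\lambda_1+c$ have zero gradient at $x^*$. They are therefore $(\kappa/6)$-Lipschitz on a closed ball $B$ of some radius $2\delta$ around $x^*$. Extend them from $B$ to $\R^n$ with the same Lipschitz constant~\cite{mcshane}. The resulting problem satisfies Assumption~\ref{A:prob} with $\omega(s)=(\sigma s_+)^r$. It satisfies Assumption~\ref{A:flat}, with $M=0$, when $\bar\alpha$ is small.

Choose $U$ so that, for $x_0\in U$, the feasible points with $f\le f(x_0)$ are within $\delta$ of $x^*$. Require also $(2R+1)\bar\alpha\le\delta$. In a run on the original problem, each $x_{i(k)}$ is such a point, by (P1). Thus the iterates and the poll points lie in $B$. In both problems $x_{i(k)}$ is admissible for the restoration subproblem, so the solutions of that subproblem are within $R\alpha_0$ of $x_k$ and lie in $B$ as well. The run is therefore also a run on the extended problem, and Theorem~\ref{main} applies.
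\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

We now show that no analogue of Corollary~\ref{convex}(a) holds when $\rho(t)=o(t^r)$. Here any $\gamma$, $\beta_1$ and $\beta_2$ are allowed.

\begin{assumption}\label{A:pos}
We have $n\ge2$, $h=\|C_+\|^r$, and $\rho(t)/t^r\to0$ as $t\downarrow0$. The functions $F$ and $C$ are continuously differentiable, $\mathcal S$ is compact, and all iterates, including $x_0$, are feasible. The Mangasarian--Fromovitz condition holds: at each $x\in\Upsilon$, some $d$ has $\nabla c_i(x)^\top d<0$ for all active constraints $i$.
\end{assumption}

Under this condition, the Clarke tangent cone at $x$ is the closure of the set of such directions $d$.

Fix a positive function $\theta$ with
\[
\theta(t)/t\to\infty,\qquad\rho(\theta(t))/t^r\to0\qquad\text{as }t\downarrow0.
\]
To construct one, choose a decreasing sequence $\tau_N\to0$ such that $\rho(Nt)\le t^r/N$ for $t\le\tau_N$. Then put $\theta(t)=Nt$ on $(\tau_{N+1},\tau_N]$ and $\theta(t)=t$ for $t>\tau_1$.

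\begin{definition}
A direction $d$ is \emph{clear} at $(x;t)$ if $h(x+td)=0$ or $h(x+td)>\rho(\theta(t))$.
\end{definition}

\begin{lemma}\label{clear}
Under Assumption~\ref{A:pos}, the surface measure of the unit directions that are not clear at $(x;t)$ tends to zero as $t\downarrow0$, uniformly in $x\in\mathcal S\cap\Upsilon$.
\end{lemma}
\begin{proof}
By compactness, it suffices to consider $t_l\downarrow0$ and points $u_l\to\bar x$ in $\mathcal S\cap\Upsilon$. If a unit direction $d$ is not clear at $(u_l;t_l)$, then for some $i$,
\[
0<c_i(u_l+t_ld)\le\rho(\theta(t_l))^{1/r}=o(t_l).
\]
For large $l$, the constraint $i$ is active at $\bar x$, so $\nabla c_i(\bar x)\ne0$. Continuous differentiability gives $|c_i(u_l)/t_l+\nabla c_i(\bar x)^\top d|=o(1)$, uniformly in such $d$. These directions thus lie in at most $p$ slabs whose widths tend to zero. Since $n\ge2$, the claim follows.
\end{proof}

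Clearness can be tested with constraint values alone. By Lemma~\ref{clear}, a uniformly random rotation of $[I\ {-I}]$ passes the test with probability tending to one.

\begin{theorem}\label{positive}
Let Assumption~\ref{A:pos} hold.
\begin{itemize}
\item[(a)] Suppose that all directions in $D_k$ are clear at $(x_k;\alpha_k)$ whenever $\alpha_k$ is below some positive constant. Then every refined point whose refining directions are dense among the unit vectors of the tangent cone is Pareto critical for Problem~\eqref{MOO}.
\item[(b)] For each $\kappa\in(0,1)$, the sets $D_k$ can be chosen $\kappa$-spanning in such a way that refined points exist and all of them are Pareto critical.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Suppose that such a refined point $\bar x$ is not critical. By density, some refining direction $d$ has $\nabla f_j(\bar x)^\top d<0$ for all $j$. Along a subsequence of unsuccessful iterations, there are then feasible poll points $y_k$ with $F(y_k)\le F(x_k)-2b\alpha_k$, for a constant $b>0$. Each is rejected by some $w_k\in L_k$. For large $k$,
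\begin{equation}\label{block}
h(w_k)\le\rho(\alpha_k),\qquad F(w_k)\le F(x_k)-b\alpha_k.
\end{equation}
By (P3), $w_k$ is infeasible. It is therefore a poll point, accepted with some step $t_k$ from a feasible parent $u_k\in\mathcal S$. Since $0<h(w_k)\to0$, Lemma~\ref{finite} implies $t_k\to0$.

Let $\Lambda$ be a Lipschitz constant of all the $f_j$ on the compact set $\mathcal S$. By (P3), $f_j(u_k)\ge f_j(x_k)$ for some $j$. Together with~\eqref{block}, this gives $\Lambda t_k\ge b\alpha_k$, so $\theta(t_k)\ge\alpha_k$ for large $k$. The direction that produced $w_k$ was clear, and hence
\[
h(w_k)>\rho(\theta(t_k))\ge\rho(\alpha_k),
\]
contradicting~\eqref{block}.

(b) By Lemma~\ref{clear}, there is $\delta(t)\to0$ such that, for small $t$ and all $x\in\mathcal S\cap\Upsilon$, every spherical cap of radius $\delta(t)$ contains a direction that is clear at $(x;t)$. For small $\alpha_k$, let $D_k$ be a finite set of clear unit directions that comes within $2\delta(\alpha_k)$ of every unit vector. It is $\kappa$-spanning once $\alpha_k$ is below a fixed constant. For larger steps, take any $\kappa$-spanning set.

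Refined points exist by Lemma~\ref{finite}. At any of them, every unit $d$ with $\nabla c_i(\bar x)^\top d<0$ for all active $i$ is a refining direction. So (a) applies.
\end{proof}

For power forcing functions, the two sides meet.

\begin{corollary}\label{dichotomy}
Let $n\ge2$, $0<\kappa<1$, $h=C_+^r$, and $\rho(t)=\eta t^q$ with $q>1$. Let $\gamma=1$, $\beta_1=\beta_2$ and $\hmax\ge\rho(\alpha_0)$, and use any rule that selects feasible iterates. Consider the biobjective problems with continuously differentiable objectives, one nonconstant affine constraint, a feasible $x_0$, and compact $\mathcal S$. Each of these problems admits $\kappa$-spanning poll sets that lead to a Pareto critical limit point if and only if $q>r$.
\end{corollary}
\begin{proof}
For $q>r$, apply Theorem~\ref{positive}(b). For $q\le r$, apply Corollary~\ref{convex}(a) with $R=0$ and a feasible $x_0$ that makes the right-hand side of~\eqref{gap} positive.
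\end{proof}

Finally, the clearness hypothesis of Theorem~\ref{positive}(a) cannot simply be removed, even with a linear constraint.

\begin{proposition}\label{dense}
Let $\rho(t)=o(t^r)$. Consider~\eqref{ex} with $n=2$, $\lambda=1$, $h(x)=(e_1^\top x)_+^r$, $x_0=-2e_2$ and $\alpha_0\le1\le\hmax$. Let $\gamma=1$ and $\beta_1=\beta_2=\beta$, and select feasible iterates. There is a choice of rotations $D_k$ of $[I\ {-I}]$ for which $x_k=x_0$ for all $k$ and the refining directions are dense among the unit tangent vectors. The point $x_0$ is not Pareto critical.
\end{proposition}
\begin{proof}
For $0<\zeta\le\pi/4$, let
\[
u_\zeta=(\sin\zeta,\cos\zeta)^\top,\qquad v_\zeta=(\cos\zeta,-\sin\zeta)^\top,\qquad D(\zeta)=\{\pm u_\zeta,\pm v_\zeta\}.
\]
The feasible poll points $x_0-tu_\zeta$ and $x_0-tv_\zeta$ have larger objective values than $x_0$, so they are always rejected. By (P1) and (P2), a poll repeated with the same directions and step is unsuccessful. Hence polling repeatedly with $D(\pi/4)$ takes the step through all the smaller values $\beta^l\alpha_0$. We repeat the following cycle.

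First, poll with $D(\pi/4)$ until the step $t$ satisfies $\rho(t)<\varepsilon t/2$ and $2\rho(t)<(t/\sqrt2)^r$, and every infeasible accepted point has $h>2\rho(t)$. This happens eventually, because the new infeasible points have $h\ge(t/\sqrt2)^r$ and $\rho(t)=o(t^r)$.

Second, fix $t'=\beta^lt\le\varepsilon t/4$. We have $F(x_0+te_2)\le F(x_0)-\varepsilon t/\sqrt2$. So, for small $\zeta$, the point $z=x_0+tu_\zeta$ satisfies
\[
F(z)\le F(x_0)-\varepsilon t/2,\qquad h(z)\le\rho(t').
\]
Poll once with $D(\zeta)$. The point $x_0$ cannot reject $z$, because $\rho(t)<\varepsilon t/2$. Every other point that could be in the list, including $x_0+tv_\zeta$, has $h>2\rho(t)\ge h(z)+\rho(t)$. Thus $z$ is accepted.

Third, poll with $D(\pi/4)$ until the step is $t'$, and then poll once with an arbitrary rotation of $[I\ {-I}]$. Each point $y$ of that poll has
\[
F(y)\ge F(x_0)-2t'\ge F(z),\qquad h(z)-\rho(t')\le0\le h(y),
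\]
and is rejected by (P1).

No feasible point other than $x_0$ is ever accepted. To finish, let the arbitrary rotations run infinitely often through each member of a countable dense family.
\end{proof}

\section{Conclusions}\label{sec:concl}

The two globalization strategies of DMS-FILTER-IR are not interchangeable. With complete polling, no search step and no step size expansion, sufficient decrease can stop the method far from the Pareto front of a convex problem, whatever uniformly spanning directions it uses. The restoration step does not prevent this. For power forcing functions and a linear constraint, such a problem exists exactly when the exponent of the forcing function does not exceed that of the violation.

The cause is that infeasible points may reject feasible ones. The progressive barrier~\cite{pb,ads} compares feasible points only with each other. With the same modification of~\eqref{test}, the point $w_k$ in~\eqref{block} would be feasible and would dominate $x_k$. Theorem~\ref{positive}(a) would then hold for every forcing function, without clear directions.

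We have treated step size expansions only for coordinate polling, in Proposition~\ref{coord}. Whether some other polling strategy can use them to escape the bound of Theorem~\ref{main} is left open, as is the effect of a search step.

\end{document}
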